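\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Xc}{\mathcal{X}}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\title{Why Is Multi-Distribution Learning Harder than PAC Learning: \\
A Short Proof via Secret Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of learning from $k$ noisy data sources that share a Bayes classifier in a class of VC dimension $d$. Hanashiro, Shetty and Jaillet proved that, under random classification noise of rate $1/4$, excess error $\epsilon$ on every source costs $\Omega(d/\epsilon+k\min\{1/\epsilon^2,d/\epsilon\})$ samples. We give a short, self-contained proof of this theorem. The target is the graph of a random polynomial, whose points look like uniform noise until more than $d$ of them have been seen. Up to that moment, a data source is just a biased coin. The proof uses polynomial interpolation, Markov's inequality and the standard bound for distinguishing two coins. It needs no second-moment computation and no reduction from testing.

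The same argument covers every noise rate in $[0,1/4]$. When the learner must compete with each source's own Bayes error, it also raises the known lower bound of $\Omega(k\sqrt d/\epsilon)$ to $\Omega(kd/\epsilon)$, which is optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}

A learner that serves several populations would like to reuse data from one of them on the others. \textit{Multi-Distribution Learning (MDL)} measures how far this is possible. If $k$ distributions are labeled without noise by one function from a class of VC dimension $d$, then $\tilde O((d+k)/\epsilon)$ samples suffice to reach error $\epsilon$ on all of them~\cite{BHPQ17}. The cost of the class is paid only once.

For a single distribution, flipping each label with probability $1/4$ leaves the rate $\tilde\Theta(d/\epsilon)$ unchanged~\cite{MN06}. Hanashiro, Shetty and Jaillet~\cite{HSJ26} discovered that the situation is different for $k$ distributions. Their main theorem states that this noise forces
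\begin{align}
    \Omega\left(\frac d\epsilon+k\cdot\min\left\{\frac1{\epsilon^2},\frac d\epsilon\right\}\right) \label{eq:main}
\end{align}
samples, which matches their algorithms up to logarithmic factors.

In this work, we prove~\eqref{eq:main} with a different hard instance, on which both terms of the minimum have a direct explanation. To rule out that a source hides the target, the learner must either notice an $O(\epsilon)$ shift in the frequency of the label $1$, or collect $d$ points from a set of mass $O(\epsilon)$.

\paragraph{Notation.}
Let $[k]\coloneqq\{1,\dots,k\}$. We write $\Fb_q$ for the field with $q$ elements, $\TV$ for total variation distance, and $P^n$ for the law of $n$ independent draws from $P$. The error of a classifier is $\err(f;P)\coloneqq P(f(X)\neq Y)$. A tilde over $O$ or $\Theta$ suppresses logarithmic factors.

\subsection{Problem Setup}
The model is that of~\cite{HSJ26}. An instance consists of distributions $P_1,\dots,P_k$ on $\Xc\times\{0,1\}$, called \textit{sources}, for which a single target $f^*\in\Fc$ satisfies
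\begin{align*}
    P_i(f^*(X)\neq Y\mid X=x)\leq\eta_i<\frac12
\end{align*}
for all $i$ and $x$. The learner knows the class $\Fc$ and the bounds $\eta_i$, but not the Bayes errors $\eta_i^*\coloneqq\err(f^*;P_i)$. An algorithm $\Ac$ is a randomized rule that, given the examples seen so far, either chooses a source to sample or stops. On stopping, it outputs arbitrary functions $\hat f_1,\dots,\hat f_k:\Xc\to\{0,1\}$, which must satisfy
\begin{align*}
    \Pb\left(\err(\hat f_i;P_i)\leq\eta_i^*+\epsilon\ \text{ for all } i\in[k]\right)\geq1-\delta.
\end{align*}
We consider two sets of admissible instances.

\paragraph{RCN.}
Under \textit{random classification noise} of rate $\eta$, every source flips every label with the same known probability $\eta$. Then $\eta_i=\eta_i^*=\max_j\eta_j^*=\eta$, so a lower bound here applies to all three benchmarks studied in~\cite{HSJ26}.

\paragraph{Massart.}
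In the problem (MDL-Mass), every instance obeying the bounds $\eta_1,\dots,\eta_k$ is admissible.

\medskip
Let $T_i$ be the random number of draws from source $i$. The sample complexity $T_\Ac$ is the largest value of $\sum_iT_i$ on admissible instances. We may assume that it is finite and that $\Ac$ stops within $T_\Ac$ draws on \textit{every} input, since cutting $\Ac$ off at that point changes nothing on admissible instances.

\subsection{Overview and Contributions}

\paragraph{Planted Polynomials (Section~\ref{sec:planted}).}
Call a source \textit{blank} if its points are uniform and its labels are independent coin flips. We construct a \textit{planted} source that puts mass $16\epsilon$ on the graph of a random polynomial of degree less than $d$. Any $d$ values of this polynomial are independent and uniform. Hence, for $\Omega(d/\epsilon)$ draws, the planted source looks like a blank one whose coin has bias $p=\eta+\Theta(\epsilon)$ (Lemma~\ref{lem:hide}). A correct learner must therefore keep sampling any source that looks like this coin (Lemma~\ref{lem:source}).

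\paragraph{MDL Lower Bound (Section~\ref{sec:mdl}).}
Coins of bias $p$ and $\eta$ take $\Omega((\eta+\epsilon)/\epsilon^2)$ flips to tell apart. So the learner also keeps sampling each source when all $k$ are blank with bias $\eta$. For every $\eta\in[0,1/4]$, we obtain
\begin{align*}
    \Omega\left(\frac d\epsilon+k\cdot\min\left\{\frac{\eta+\epsilon}{\epsilon^2},\frac d\epsilon\right\}\right). \tag*{(Theorem~\ref{thm:mdl})}
\end{align*}
The case $\eta=1/4$ is~\eqref{eq:main}.

\paragraph{Tight Rate for Massart Noise (Section~\ref{sec:mass}).}
If the noise rates are unknown, we can give the blank sources bias exactly $p$. The two coins are then identical, and the bound becomes
\begin{align*}
    \Omega\left(\frac{kd}{\epsilon}\right). \tag*{(Theorem~\ref{thm:mass})}
\end{align*}
This answers the third open question in~\cite[Section 7]{HSJ26}.

\section{Related Work}

\paragraph{Multi-Distribution Learning.}
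The problem originates with Blum, Haghtalab, Procaccia and Qiao~\cite{BHPQ17}, who treated the noiseless case. The agnostic rate $\tilde\Theta((d+k)/\epsilon^2)$ was established in~\cite{HJZ22,Pen24,ZZC24}. Impossibility results for noisy sources with a common optimal classifier also appear in multitask learning~\cite{HK22,HX26}, where sample sizes are fixed in advance.

The closest work is~\cite{HSJ26}, which contains the only earlier proof of~\eqref{eq:main} that we know. That proof plants a random $d$-subset in a set of size $d^2$, after lowering $d$ if it exceeds $1/(2\epsilon)$. It bounds the $\chi^2$ divergence of the resulting mixture by Ingster's method and a comparison of hypergeometric and binomial moment generating functions. A simulation transfers this testing bound to $k$ sources. A second reduction, based on Bernstein's inequality and the Massart variance bound, transfers it to learning. The term $d/\epsilon$ is quoted from the single-distribution theory.

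We keep one idea from that proof. The sources live on disjoint blocks, the target is nonzero on at most one block, and draws are counted source by source when the target is zero, truncating the run to handle adaptivity. Similar accounting is standard for bandits~\cite{ACFS02,MT04}. The mixture computation, the two testing problems, the Bernstein argument, the case distinction on $d$ and the quoted lower bound are not needed here.

\paragraph{Secret Sharing.}
The independence of the values of a random polynomial is classical~\cite{Jof74}, and it is the reason that Shamir's secret-sharing scheme is secure~\cite{Sha79}. Withholding information until a learner has many examples is also the theme of~\cite{DGR99}. Shamir's scheme has been used for a mistake lower bound in learning with feature feedback~\cite{BLS25}. Our use of it is to make an informative source imitate pure label noise.

\paragraph{PAC Learning.}
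Two further devices come from classical PAC lower bounds: placing the hard part of a distribution on mass $\Theta(\epsilon)$, and evaluating the learner on fresh test points~\cite{EHKV89}. For fast rates under bounded noise, see~\cite{MN06}.

\section{Planted Polynomials}
\label{sec:planted}

Fix integers $d,k\geq1$, an accuracy $\epsilon\in(0,1/32]$ and a noise rate $\eta\in[0,1/4]$. Set
\begin{align*}
    \gamma\coloneqq16\epsilon\leq\frac12,\qquad p\coloneqq\eta+(1-2\eta)\gamma\leq\frac12,\qquad N\coloneqq\frac{d}{16\gamma}=\frac{d}{256\epsilon},
\end{align*}
and choose any prime $q\geq\max\{d,16(N+2)^2\}$.

\subsection{Construction}
Let $\Xc$ be the disjoint union of $k$ copies $\Xc_1,\dots,\Xc_k$ of the plane $\Fb_q^2$, and let $U_i$ be the uniform distribution on $\Xc_i$. Throughout, $g$ denotes a polynomial over $\Fb_q$ of degree less than $d$. Its graph in the $i$th copy is
\begin{align*}
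    G_{i,g}\coloneqq\{(a,g(a)):a\in\Fb_q\}\subset\Xc_i.
\end{align*}
The class $\Fc$ consists of the zero function and the indicators of all the sets $G_{i,g}$.

This class has VC dimension $d$. Shattering $d+1$ points would require two distinct members that both equal $1$ at $d$ common points, but distinct graphs share at most $d-1$ points. Conversely, by interpolation, $\Fc$ shatters any $d$ points of one plane with distinct first coordinates.

We use two kinds of sources on $\Xc_i\times\{0,1\}$.
\begin{itemize}
    \item \textbf{Blank source $Q_{i,\nu}$:} Draw $X\sim U_i$ and $Y\sim\Ber(\nu)$ independently.
    \item \textbf{Planted source $P_{i,g}$:} Draw a hidden bit $Z\sim\Ber(\gamma)$. Draw $X$ uniformly from $G_{i,g}$ if $Z=1$, and uniformly from $\Xc_i\setminus G_{i,g}$ if $Z=0$. Obtain $Y$ by flipping $Z$ independently with probability $\eta$. Note that $Y\sim\Ber(p)$.
\end{itemize}
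For $\nu\in[0,1/2)$, the \textit{blank instance} $(Q_{1,\nu},\dots,Q_{k,\nu})$ has the zero function as its target, and noise rate $\nu$. Replacing its $i$th source by $P_{i,g}$ gives a \textit{planted instance}. The target is now the indicator of $G_{i,g}$, and the noise rate is $\eta$ on source $i$ and $\nu$ on the others.

\subsection{Per-Source Lower Bound}
Our first lemma says that a short sample from a planted source looks blank. This remains true if we append one point on the graph and one point off it.

\begin{lemma}[Planted sources look blank]
\label{lem:hide}
Fix $i\in[k]$ and an integer $0\leq n\leq N$. Draw $g$ uniformly. Given $g$, independently draw a sample $S\sim P_{i,g}^n$, a uniform point $X^+\in G_{i,g}$ and a uniform point $X^-\in\Xc_i\setminus G_{i,g}$. Then the law of $(S,X^+,X^-)$ is within total variation distance $1/8$ of $Q_{i,p}^n\times U_i^2$.
\end{lemma}

The reason is that, typically, at most $d$ of these points lie on the graph, and so few values of $g$ are independent and uniform. The second lemma draws the consequence for a learner.

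\begin{lemma}[Per-source lower bound]
\label{lem:source}
Fix $i\in[k]$ and $\nu\in[0,1/2)$, and let each source $j\neq i$ be $Q_{j,\nu}$. Suppose that for every $g$, when source $i$ is $P_{i,g}$, algorithm $\Ac$ achieves $\err(\hat f_i;P_{i,g})\leq\eta+\epsilon$ with probability at least $7/8$. Then, when source $i$ is $Q_{i,p}$,
\begin{align*}
    \Pb(T_i>N)\geq\frac12.
\end{align*}
\end{lemma}
\begin{proof}[Proof sketch of Lemma~\ref{lem:source}]
On a planted source, a correct learner usually labels $X^+$ with $1$ and $X^-$ with $0$. No classifier does this for two independent uniform points with probability above $1/4$. A learner that often stopped early would thus distinguish the two laws in Lemma~\ref{lem:hide}.
\end{proof}

Both lemmas are proved in full in Appendix~\ref{app:planted}.

\section{MDL Lower Bound}
\label{sec:mdl}

We now take $\nu=\eta$, so that the blank instance and all planted instances have RCN of rate $\eta$.

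\begin{theorem}[MDL lower bound]
\label{thm:mdl}
Let $d,k\geq1$, $\epsilon\in(0,1/32]$, $\delta\leq1/8$ and $\eta\in[0,1/4]$. There is a class of VC dimension $d$ on which every MDL algorithm $\Ac$ for RCN of rate $\eta$ satisfies
\begin{align*}
    T_\Ac\geq2^{-15}\left(\frac d\epsilon+k\cdot\min\left\{\frac{\eta+\epsilon}{\epsilon^2},\frac d\epsilon\right\}\right).
\end{align*}
\end{theorem}
\begin{proof}[Proof sketch of Theorem~\ref{thm:mdl}]
Lemma~\ref{lem:source} already gives $T_\Ac>N$. Lowering the bias of source $i$ from $p$ to $\eta$ goes unnoticed for $\Omega((\eta+\epsilon)/\epsilon^2)$ draws, and it leads to the same blank instance for every $i$. On that instance we add up the $k$ expected sample counts. The full proof is in Appendix~\ref{app:mdl}.
\end{proof}

Setting $\eta=1/4$ gives Theorem 5.2 of~\cite{HSJ26}, whose hypotheses $\delta\leq0.01/3$ and $\min\{d,1/\epsilon\}\geq4\cdot10^7$ imply ours. For every $\eta\in[0,1/4]$, the bound matches the upper bound of~\cite[Theorem 3.3]{HSJ26} up to logarithmic factors.

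\section{(MDL-Mass) Lower Bound}
\label{sec:mass}

Under RCN, the frequency of the label $1$ eventually reveals the planted source. Under Massart noise we may take $\nu=p$, which removes this clue.

\begin{theorem}[(MDL-Mass) lower bound]
\label{thm:mass}
Let $d,k\geq1$, $\epsilon>0$, $\delta\leq1/8$, and $16\epsilon\leq\eta_i<1/2$ for all $i\in[k]$. There is a class of VC dimension $d$ on which every algorithm $\Ac$ for \textup{(MDL-Mass)} satisfies
\begin{align*}
    T_\Ac\geq\frac{kd}{512\epsilon}.
\end{align*}
\end{theorem}

The proof is one application of Lemma~\ref{lem:source} (Appendix~\ref{app:mass}). For $\eta_i=0.49$, Theorem 6.2 of~\cite{HSJ26} gives $\Omega(k\sqrt d/\epsilon)$, using a different class of VC dimension $d$. Empirical risk minimization on each source separately uses $\tilde O(kd/\epsilon)$ samples~\cite{MN06}. The worst-case complexity of (MDL-Mass) is therefore
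\begin{align*}
    \tilde\Theta\left(\frac{kd}\epsilon\right)\qquad\text{whenever } 16\epsilon\leq\eta_i\leq0.49\text{ for all } i\in[k].
\end{align*}

\begin{remark}[Size of the noise]
Noise of order $\epsilon$ is needed for this conclusion. If every $\eta_i\leq\epsilon/2$, it is enough to reach error $\eta_i+\epsilon/2$ on each source, which takes $\tilde O((d+k)/\epsilon)$ samples by~\cite[Theorem 3.3]{HSJ26}.
\end{remark}

\section{Discussion}
Both theorems follow from one fact: for $\Omega(d/\epsilon)$ draws, a source that carries the whole target can look like a biased coin. If the noise rate is known, the learner can find that source by measuring the bias. If it is unknown, the bias is uninformative and every source must be examined at full cost. This accounts for the separation between RCN and Massart noise found in~\cite{HSJ26}.

The theorems, like~\eqref{eq:main}, concern the worst case over classes and distributions. Our planted marginal depends on the target, as the model permits. The instances of~\cite{HSJ26} have the additional feature that their marginals are fixed, so their argument also applies to a learner that is told the marginals. We make no claim about that variant.

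\paragraph{Future Directions.}
\begin{enumerate}
    \item \textbf{Noise Close to $1/2$:} The upper bounds contain a factor $1/(1-2\eta)$, which our construction does not capture.
    \item \textbf{A Single Output:} Our lower bounds apply to learners that must use one classifier for all sources. We have not addressed whether such learners can attain them.
\end{enumerate}

\appendix

\section{Standard Facts}
Besides Markov's inequality and the basic properties of total variation distance, we use two facts.
\begin{itemize}
    \item (Interpolation) Let $a_1,\dots,a_r\in\Fb_q$ be distinct, with $r\leq d$. If $g$ is a uniform polynomial of degree less than $d$, then $g(a_1),\dots,g(a_r)$ are independent and uniform. Indeed, the evaluation map is linear, and it is onto by Lagrange interpolation.

    \item (Two coins) For $\eta\in[0,1]$ and $p\in(0,1)$,
    \begin{align}
        \TV\big(\Ber(\eta)^n,\Ber(p)^n\big)\leq\sqrt{\frac n2\KL\big(\Ber(\eta)\,\Vert\,\Ber(p)\big)}\leq|p-\eta|\sqrt{\frac{n}{2p(1-p)}}. \label{eq:coins}
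    \end{align}
    This is Pinsker's inequality followed by $\KL\leq\chi^2$; see~\cite[Section 2.4]{Tsy09}.
\end{itemize}

\section{Proofs of Section~\ref{sec:planted}}
\label{app:planted}

\subsection{Proof of Lemma~\ref{lem:hide}}
The hidden bits $Z_1,\dots,Z_n$ and the labels of $S$ are jointly independent of $g$, and the labels are i.i.d.\ $\Ber(p)$, as required. Condition on the bits and the labels. By Markov's inequality, $\sum_tZ_t\geq d$ has probability at most $n\gamma/d\leq1/16$. Otherwise, at most $d$ of the $m\coloneqq n+2$ points, counting $X^+$, are drawn from the graph. It suffices to show that in this case the law of the $m$ points is within $1/16$ of $U_i^m$.

Draw each off-graph point from all of $\Xc_i$ instead. The graph is a $1/q$ fraction of $\Xc_i$, so this changes the law by at most $m/q$. These points are now uniform and independent of everything else.

The remaining points, at most $d$ in number, have the form $(a_t,g(a_t))$, where the $a_t$ are i.i.d.\ uniform and independent of $g$. The $a_t$ are distinct except with probability at most $\binom m2/q$. Given distinct $a_t$, the values $g(a_t)$ are independent and uniform by interpolation. The distance to $U_i^m$ is therefore at most
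\begin{align*}
    \frac{m+\binom m2}{q}\leq\frac{m^2}q\leq\frac1{16}. \tag*{$\square$}
\end{align*}

\subsection{Proof of Lemma~\ref{lem:source}}
Let $n=\lfloor N\rfloor$. Given a triple $(S,X^+,X^-)$ with $|S|=n$, run $\Ac$, answering its requests to source $i$ from $S$ and aborting if it asks for more. Say that the run \textit{misses} if it is not aborted and
\begin{align*}
    \big(\hat f_i(X^+),\hat f_i(X^-)\big)\neq(1,0).
\end{align*}
The other sources do not depend on $g$, so this is a fixed randomized test of the triple. We apply it to the two laws in Lemma~\ref{lem:hide}.

\paragraph{Planted law.}
Suppose that $f$ equals $0$ on an $\alpha$ fraction of $G_{i,g}$, and equals $1$ on a $\beta$ fraction of $\Xc_i\setminus G_{i,g}$. Since $\eta\leq1/4$ and $\gamma\leq1/2$,
\begin{align*}
    \err(f;P_{i,g})-\eta=(1-2\eta)\big(\gamma\alpha+(1-\gamma)\beta\big)\geq8\epsilon(\alpha+\beta).
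\end{align*}
Thus an output with error at most $\eta+\epsilon$ has $\alpha+\beta\leq1/8$. Given $g$, the two test points are independent of the run, so such an output mislabels one of them with probability at most $1/8$. An output with larger error is produced with probability at most $1/8$. Hence the run misses with probability at most $1/4$.

\paragraph{Blank law.}
Now source $i$ is $Q_{i,p}$, and the test points are i.i.d.\ uniform and independent of the run. A function that equals $1$ on a $u$ fraction of $\Xc_i$ labels them $(1,0)$ with probability $u(1-u)\leq1/4$. Hence the run misses with probability at least $\frac34\Pb(T_i\leq N)$.

\medskip
Lemma~\ref{lem:hide} now gives $\frac34\Pb(T_i\leq N)\leq\frac14+\frac18$, that is, $\Pb(T_i\leq N)\leq\frac12$. \qed

\section{Proofs of Section~\ref{sec:mdl}}
\label{app:mdl}

\subsection{Proof of Theorem~\ref{thm:mdl}}
Let $\Pb_0$ be the law of a run on the blank instance $(Q_{1,\eta},\dots,Q_{k,\eta})$, and let $\Pb_i$ be the law when source $i$ is changed to $Q_{i,p}$. The planted instances with $\nu=\eta$ are admissible, so Lemma~\ref{lem:source} gives $\Pb_i(T_i>N)\geq1/2$ for every $i$. Since $\Ac$ never exceeds $T_\Ac$ draws, we get $T_\Ac>N$.

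Next, let
\begin{align*}
    M\coloneqq\min\left\{N,\frac{\eta+\epsilon}{2^{12}\epsilon^2}\right\}\qquad\text{and}\qquad n\coloneqq\lfloor M\rfloor.
\end{align*}
The event $T_i>M$ says that $\Ac$ requests an $(n+1)$th example from source $i$. It is determined by the first $n$ examples of that source, the examples of the other sources, and the randomness of $\Ac$. Among these, only the $n$ labels of source $i$ have different laws under $\Pb_0$ and $\Pb_i$, and they are independent of the rest. Since $0\leq p-\eta\leq16\epsilon$ and $2p(1-p)\geq p\geq\eta+\epsilon$, inequality~\eqref{eq:coins} gives
\begin{align*}
    \Pb_0(T_i>M)\geq\Pb_i(T_i>M)-16\epsilon\sqrt{\frac{n}{\eta+\epsilon}}\geq\frac12-\frac14=\frac14.
\end{align*}
Therefore $T_\Ac\geq\sum_i\Eb_0[T_i]\geq kM/4$. Averaging this with $T_\Ac>N=d/(256\epsilon)$ proves the theorem. \qed

\section{Proofs of Section~\ref{sec:mass}}
\label{app:mass}

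\subsection{Proof of Theorem~\ref{thm:mass}}
The hypotheses imply $\epsilon<1/32$. Use the construction with $\eta=0$ and $\nu=p=16\epsilon$. In each planted instance, the planted source is noiseless and the others have noise rate $16\epsilon$. These instances are admissible, so Lemma~\ref{lem:source} applies to every $i$. Its conclusion concerns the same admissible instance $(Q_{1,p},\dots,Q_{k,p})$ for all $i$. On that instance,
\begin{align*}
    T_\Ac\geq\sum_{i=1}^k\Eb[T_i]\geq\frac{kN}2=\frac{kd}{512\epsilon}. \tag*{$\square$}
\end{align*}

\end{document}
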